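\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Cut}{Cut}
\DeclareMathOperator{\KL}{KL}

\title{Logarithmic Minimax Rates for Functional Linear Classification\\ Under Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
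We study how fast a linear classifier of curves can be learned under local differential privacy (LDP). The curves lie in a Sobolev ball of order $s>0$, the slope function has bounded $L^2$ norm, and the score of the target classifier falls within $t$ of zero with probability $O(t^q)$, where $q\ge1$. Without privacy, the excess risk decays polynomially in the sample size $n$. Under $\eps$-LDP with $\eps\le1$, we show that it decays only as a power of $\log N$, where $N=n\eps^2$. (1) If nothing is assumed about the labels, the minimax excess risk is of order $(\log N)^{-q(s+1)}$, with or without interaction. (2) If the Bayes classifier is itself linear, one-round protocols still have this rate. (3) In the same case, interactive protocols have rate $(\log N)^{-2q(s+1)}$, up to a power of $\log\log N$. The lower bounds in (2) and (3) hold even when every label agrees with the linear rule with probability at least $0.99$. Both upper bounds use only the privatized accuracy bits of Qin and Bai (2026). The faster rate comes from reversing the current classifier on adaptively chosen random regions. The results are asymptotic in $N$, and we do not claim computational efficiency.
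\end{abstract}

\section{Introduction}

Activity profiles, heart-rate traces and speech spectra are curves, and they are also personal data. Local differential privacy lets a server learn from such records without ever seeing them, because each client randomizes whatever it sends.

\begin{definition}[$\eps$-LDP; Kasiviswanathan et al., 2011; Joseph et al., 2019]
A protocol between a server and $n$ clients is $\eps$-LDP if changing one client's record changes the probability of every set of transcripts by a factor of at most $e^\eps$.
\end{definition}

Qin and Bai (2026) proposed a framework for classifying curves under LDP. Their server trains weak linear classifiers on noised basis coefficients. It then sends these classifiers to fresh clients, each of whom returns one privatized bit saying whether the prediction was correct. Classifiers that are worse than chance are reversed, and the better ones are averaged. In their experiments the binary feedback is often much more useful than additional noised training data. Their excess risk bounds, however, contain terms that do not decrease with the number of clients. Three basic questions remain.
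\begin{enumerate}
\item What excess risk can any LDP protocol achieve for functional linear classification?
\item Are accuracy bits enough to achieve it?
\item When does it help to choose the evaluated classifiers adaptively?
\end{enumerate}

We answer these questions for curves in a Sobolev ball of order $s$ and slopes of bounded norm, under a margin condition with exponent $q\ge1$. The case $q=1$ covers scores with a bounded density. Table~\ref{tab:rates} gives the rates. Without privacy, every entry of the table would be polynomially small in $n$.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Assumption on the labels & One round & Interactive\\
\midrule
None & $(\log N)^{-q(s+1)}$ & $(\log N)^{-q(s+1)}$\\
Bayes classifier is linear & $(\log N)^{-q(s+1)}$ & $(\log N)^{-2q(s+1)}$\\
\bottomrule
\end{tabular}
\caption{Minimax excess risk for large $N=n\eps^2$ and $\eps\le1$. The lower right entry is tight up to a power of $\log\log N$, and the others up to constants. The second row is unchanged if the label noise is also bounded by a fixed $\eta\in(0,1/2)$.}
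\label{tab:rates}
\end{table}

Our contributions are as follows.
\begin{enumerate}
\item \textbf{Limits of all protocols.} The lower bounds cover arbitrary privacy mechanisms and arbitrary output classifiers. In the interactive case they also allow a client to be queried many times. The logarithmic rate is therefore not an effect of Laplace noise, basis truncation or budget splitting.
\item \textbf{Optimality of binary evaluations.} Every upper bound in Table~\ref{tab:rates} is attained by a protocol in which each client sends one privatized accuracy bit. No noised curve is collected.
\item \textbf{Local model reversal.} When the Bayes classifier is linear, adaptivity doubles the exponent. Our procedure tests whether the current classifier should be reversed on a random region. The main technical result, Proposition~\ref{prop:region}, shows that such tests can handle $d$ basis coefficients at a cost exponential in about $\sqrt d$. Roughly $(\log N)^2$ coefficients thus become usable, in place of $\log N$.
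\end{enumerate}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:method} sets up the problem and describes the two procedures. Section~\ref{sec:theory} states the minimax theorems, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Related work}\label{sec:related}

\textbf{Classification Under LDP.}
Berrett and Butucea (2019) and Ma and Yang (2024) obtained polynomial minimax rates for smooth regression functions in a fixed dimension. Gy\"orfi et al.\ (2026) proved universal consistency for predictors in metric spaces. Locally private convex risk minimization is well developed (Duchi et al., 2018), but without further assumptions a convex surrogate does not control the 0--1 risk relative to the best linear rule. General complexity measures for LDP learning appear in Edmonds et al.\ (2020, 2022) for one round and in Chen and Rakhlin (2025) for sequential protocols. We know of no earlier minimax rate for functional linear classification under LDP.

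\textbf{Functional Data Analysis.}
Without privacy, linear classifiers of curves can be very accurate (Delaigle and Hall, 2012). For private estimation of mean and coefficient functions, Xue et al.\ (2024) and Cai et al.\ (2024) found polynomial rates. Our results show that classification with 0--1 loss behaves differently.

\textbf{Statistical Queries and Halfspaces.}
LDP protocols are closely tied to statistical queries (Kasiviswanathan et al., 2011). An accuracy bit estimates a correlational query (Bshouty and Feldman, 2002). Feldman (2011) showed that such queries have real limits, and Chen et al.\ (2020) related them to learning under bounded label noise. Shalev-Shwartz et al.\ (2011) learn margin-$\gamma$ halfspaces agnostically by polynomial approximation, at a cost exponential in about $1/\gamma$. Dagan and Feldman (2020) proved that one round needs exponentially many clients for large-margin halfspaces in high dimension. These results do not account for the smoothness of a curve.

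\textbf{Sources of the Techniques.}
Our one-round procedure combines a covering of the curves with the polynomial expansion of Shalev-Shwartz et al.\ (2011). The interactive procedure has an outer multiplicative weights loop, as in Hardt and Rothblum (2010), Gupta et al.\ (2011) and Feldman (2017). Its random cuts are modeled on the $\sqrt{\mathrm{rank}}$ arguments of Lovett (2016), Rothvoss (2014) and Barak et al.\ (2017). Its change of metric is in the spirit of Dunagan and Vempala (2008), and its last step uses one-sided polynomial approximation, as in Kanade and Thaler (2014). The way these are combined in Proposition~\ref{prop:region} is, to our knowledge, new.

For the lower bounds, we use the correlation between halfspaces and parities (Kalai et al., 2008) and a polynomial lifting of the features (Diakonikolas and Kane, 2022). Our information inequalities are variants of those in Duchi et al.\ (2018), Duchi and Rogers (2019), Joseph et al.\ (2019) and Edmonds et al.\ (2020).

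\section{Functional Classification from Binary Evaluations}\label{sec:method}

\subsection{Data and Notation}

Fix an orthonormal basis $e_1,e_2,\dots$ of $L^2[0,1]$ and identify a curve with its coefficient sequence. For $s>0$, the curves and the linear scores range over
\[
\cK=\Bigl\{x:\sum_{j\ge1}j^{2s}x_j^2\le1\Bigr\},\qquad
\cF=\bigl\{f(x)=\beta_0+\ip{\beta}{x}:\ \beta_0^2+\|\beta\|^2\le1\bigr\}.
\]
The $n$ clients hold independent copies of $(X,Y)\sim P$, where $P$ is an unknown distribution on $\cK\times\{-1,1\}$. Fix $q\ge1$ and $A\ge4$. Let $\cF_P$ be the set of $f\in\cF$ that satisfy the margin condition
\begin{equation}\label{eq:margin}
\Prob\bigl(|f(X)|\le t\bigr)\le(At)^q\qquad\text{for all }t>0.
\end{equation}
This condition concerns the score only and places no restriction on the labels. We set $\sign0=1$. For $g:\cK\to[-1,1]$, write $c_P(g)=\E[Yg(X)]$. The excess risk of a classifier $g:\cK\to\{-1,1\}$ is
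\[
L_P(g)=\Prob\{g(X)\ne Y\}-\inf_{f\in\cF_P}\Prob\{\sign f(X)\ne Y\}
=\tfrac12\Bigl\{\sup_{f\in\cF_P}c_P(\sign f)-c_P(g)\Bigr\}.
\]
We consider three nested models, $\cP_\eta\subset\cP_{\rm lin}\subset\cP_{\rm all}$, where $\eta\in(0,1/2)$ is fixed.
\begin{itemize}
\item $P\in\cP_{\rm all}$ if $\cF_P$ is nonempty.
\item $P\in\cP_{\rm lin}$ if some $f^*\in\cF_P$ satisfies $f^*(X)\,\E[Y\mid X]\ge0$ almost surely. Then $\sign f^*$ is a Bayes classifier, and $L_P$ is the excess over the Bayes risk.
\item $P\in\cP_\eta$ if some $f^*\in\cF_P$ satisfies $\Prob\{Y\ne\sign f^*(X)\mid X\}\le\eta$ almost surely.
\end{itemize}

In an \emph{interactive} protocol, the server and the clients exchange finitely many messages in any order, and a client may speak many times. In a \emph{one-round} protocol, the server broadcasts data-independent randomness, and each client sends one message that depends only on it, on the client's own record and on private coins. Let
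\[
\risk(\cP)=\inf\ \sup_{P\in\cP}\ \E L_P(\hat g),
\]
where the infimum is over interactive $\eps$-LDP protocols with output $\hat g$. Define $\risk_1(\cP)$ in the same way for one-round protocols.

Throughout, $0<\eps\le1$ and $N=n\eps^2$. The positive constants $c,C$ may change from line to line. They depend only on $s,q,A$ and, where it appears, $\eta$.

We use the classical fact that $\cK$ has a $\xi$-net $\cX_\xi\subset\cK$ with
\begin{equation}\label{eq:entropy}
\log|\cX_\xi|\le C\xi^{-1/s},\qquad 0<\xi\le1
\end{equation}
(Kolmogorov and Tikhomirov, 1959). We write $[x]$ for a nearest point of the net in use.

\subsection{Evaluation of Classifiers}

Both procedures access the data only through the evaluation mechanism of Qin and Bai (2026). To evaluate $\varphi:\cK\to\{-1,0,1\}$ on a client, the server replaces the value $0$ by a fair random sign and sends the resulting classifier. The client computes $+1$ if the prediction is correct and $-1$ otherwise, and flips this sign with probability $1/(1+e^\eps)$. The server multiplies the report by $\kappa=(e^\eps+1)/(e^\eps-1)$ to obtain $r$. Then
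\begin{equation}\label{eq:report}
\E r=c_P(\varphi),\qquad |r|=\kappa\le3/\eps.
\end{equation}
Each client is used once, so both procedures are $\eps$-LDP.

The weak classifiers are built from the following random signs.

\begin{lemma}[Krivine, 1979]\label{lem:signs}
Let $V$ be a finite subset of the unit ball of a Hilbert space. There is a random function $b:V\to\{-1,1\}$ with the following property. For every $u$ in the unit ball there is a function $a_u(b)\in[-1,1]$ such that, for all $v\in V$,
\[
\E\,b(v)=\E\,a_u(b)=0,\qquad \E[a_u(b)\,b(v)]=\ip uv/2.
\]
\end{lemma}

The law of $b$ does not depend on $u$. The server can therefore draw $b$ without knowing the slope.

\subsection{One-Round Averaging}

Fix an integer $p$ with $2p>q+1$, and let $\Theta$ have density proportional to $\{\sin(u/(2p))/u\}^{2p}$. Then $\E|\Theta|^q<\infty$, and the characteristic function of $\Theta$ vanishes outside $[-1,1]$. By Fourier inversion, the smoothed sign
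\[
\Psi(u)=\E\sign(u-\Theta)
\]
satisfies $|\Psi^{(i)}|\le1$ for all $i\ge0$.

Given $k\ge2$, put $\delta=k^{-s}$, $\gamma=\delta/k$ and $\xi=\gamma^{q+1}$. By \eqref{eq:entropy}, we can partition $\cX_\xi$ into $M\le e^{Ck}$ cells, each within distance $\delta$ of a center in $\cK$. Let $\cF_0\subset\cF$ be a $\xi$-net of $\cF$ in the supremum norm on $\cK$. Truncating $\beta$ after $O(\xi^{-1/s})$ coefficients shows that we may take $\log|\cF_0|\le k^{C}$.

Algorithm~\ref{alg:one} estimates the smoothed accuracy of every $f\in\cF_0$ by a signed average of the same $n$ reports.

\begin{algorithm}[h]
\caption{One-Round Averaging}\label{alg:one}
\begin{algorithmic}[1]
\For{each client $i$, independently}
\State Draw a uniform cell, with center $x_i^\circ$, and draw $I_i\sim\mathrm{Poisson}(2k)$.
\State Draw $b_{i1},\dots,b_{iI_i}$ independently from Lemma~\ref{lem:signs} for the points $(x-x_i^\circ)/\delta$, $x$ in the cell.
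\State Let $\varphi_i(x)=\prod_{l}b_{il}\bigl(([x]-x_i^\circ)/\delta\bigr)$ if $[x]$ is in the cell, and $\varphi_i(x)=0$ otherwise.
\State Evaluate $\varphi_i$ on client $i$ to obtain $r_i$.
\EndFor
\State For $f\in\cF_0$ with slope $\beta$, set
$\displaystyle \hat c(f)=\frac{Me^{2k}}{n}\sum_{i=1}^n r_i\,\Psi^{(I_i)}\bigl(f(x_i^\circ)/\gamma\bigr)\prod_{l}a_\beta(b_{il})$.
\State \Return $\sign(\hat f-\gamma\Theta)$, where $\hat f$ maximizes $\hat c$ and $\Theta$ is drawn independently.
\end{algorithmic}
\end{algorithm}

\subsection{Local Model Reversal}\label{sec:local}

Let $h$ be a classifier and $R$ a set of curves. Reversing $h$ on $R$ lowers its accuracy by exactly $c_P(h\one_R)$. Our second procedure keeps a working distribution $Q$ with Bayes classifier $h$. It compares the measured value $c_P(h\one_R)$ with the predicted value $c_Q(h\one_R)$ and corrects $Q$ when they differ. The difficulty is to find a set $R$ that reveals a difference whenever $h$ is poor.

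\textbf{Random Regions.}
Let $\cX$ be a finite set with a nonnegative measure $\mu$ of mass at most $1$. Let $z_x$, $x\in\cX$, be vectors of norm at most $\sqrt2$ in a Hilbert space, each within distance $\delta$ of a common subspace of dimension $d$. Assume $2^{-d}\le\delta\le1/2$, fix $\alpha\in(0,1/2]$, and put
\[
\gamma=\delta/d,\quad t=\lceil1200\sqrt d\,\rceil,\quad L=\lceil\log_2(16/(\alpha\gamma))\rceil,\quad \ell=tL,\quad J=\lceil\log_2(1/\delta)\rceil .
\]
All operators below act on the span of the $z_x$.

A \emph{state} is a pair $(B,G)$, where $B\subseteq\cX$ and $G$ is positive definite with $\|G^{-1/2}z_x\|\le1$ for all $x\in B$. For independent $b_1,b_2,\dots$ drawn from Lemma~\ref{lem:signs} for these normalized vectors, define
\[
\Cut_i(B,G)=\{x\in B:\ b_l(G^{-1/2}z_x)=1\text{ for }l=1,\dots,i\}.
\]
We run a Markov chain from the state $(\cX,2I)$. One transition from $(B,G)$ has three steps.
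\begin{enumerate}
\item Draw $B'=\Cut_t(B,G)$. Set $\Sigma=\mu(B')^{-1}\sum_{x\in B'}\mu(x)z_xz_x^\top$, with $\Sigma=0$ if $\mu(B')=0$. Set $\Sigma_+=\Sigma+(\delta^2/d)I$.
\item Let $\lambda(x)=\ip{z_x}{\Sigma_+^{-1}z_x}/(2d)$, which is at most $\delta^{-2}$. Partition $B'$ into $B_0=\{\lambda\le1\}$ and $B_j=\{4^{j-1}<\lambda\le4^j\}$ for $1\le j\le J$.
\item Draw $j$ uniformly from $\{0,\dots,J\}$ and move to $(B_j,\ 2d\,4^j\Sigma_+)$.
\end{enumerate}
Run the chain for a number of transitions drawn uniformly from $\{0,\dots,L\}$. From the state reached, output $R=\Cut_i(B,G)$ with $i$ uniform on $\{0,\dots,\ell\}$.

\begin{proposition}\label{prop:region}
In the setting above, there is $\tau=\tau(d,\delta,\alpha)\le\alpha\gamma$ with
\[
\log(1/\tau)\le C_0\sqrt d\,\log\frac1{\alpha\gamma},
\]
where $C_0$ is an absolute constant, such that the following holds. Let $\|w\|\le1$, and let $\sigma$ be a signed measure on $\cX$ satisfying
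\[
\sigma(x)\ip w{z_x}\ge0\ \text{ for all }x,\qquad |\sigma|\bigl(\{x:\ip w{z_x}\le-\gamma\}\bigr)\ge\alpha .
\]
Then $\E|\sigma(R)-\mu(R)|\ge\tau$.
\end{proposition}

The law of $R$ depends on neither $w$ nor $\sigma$. The idea is as follows. A random cut can retain the errors, which have a negative score, while suppressing points with a large positive score. The change of metric then shrinks the range of the score relative to the share of errors. Once this range is of order $\delta$, a Chebyshev polynomial of degree about $\sqrt{\delta/\gamma}=\sqrt d$, up to a logarithm, isolates the errors.

\textbf{The Procedure.}
Given a large integer $d$, put $\delta=d^{-s}$, $\gamma=\delta/d$ and $\alpha=\gamma^q$. Take $\tau$ from Proposition~\ref{prop:region}, and let $\cX=\cX_\xi$ with $\xi=\tau/(8A)$. For $x\in\cK$, the vector $(1,x)$ has norm at most $\sqrt2$. It lies within $\delta$ of the span of its first $d$ coordinates. Set
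\[
U=\Bigl\lceil\frac{128\log(2|\cX|)}{\tau^2}\Bigr\rceil+1,\qquad
K=\Bigl\lceil\frac4\tau\log\frac U\alpha\Bigr\rceil,\qquad
n_1=\Bigl\lceil\frac{128\kappa^2}{\tau^2}\log\frac{2UK}{\alpha}\Bigr\rceil .
\]
Algorithm~\ref{alg:local} uses at most $U$ rounds and $UKn_1$ clients. Functions on $\cX$ are extended to $\cK$ by rounding.

\begin{algorithm}[h]
\caption{Local Model Reversal}\label{alg:local}
\begin{algorithmic}[1]
\State Let $Q$ be uniform on $\cX\times\{-1,1\}$.
\For{at most $U$ rounds}
\State Set $h(x)=\sign\{Q(x,1)-Q(x,-1)\}$, $\mu(x)=|Q(x,1)-Q(x,-1)|$ and $z_x=h(x)(1,x)$.
\State Draw $K$ independent regions $R$ as above.
\State Evaluate each $h\one_R$ on $n_1$ fresh clients, and let $\hat c_R$ be the mean report.
\State If $|\hat c_R-\mu(R)|<\tau/4$ for all $K$ regions, \Return $h$.
\State Otherwise, pick an $R$ violating this, and let $\varphi=\sign\{\hat c_R-\mu(R)\}\,h\one_R$. \Comment{reversal}
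\State Update $Q(x,y)\propto Q(x,y)\exp\{\tau y\varphi(x)/8\}$. \Comment{averaging}
\EndFor
\State \Return $h$.
\end{algorithmic}
\end{algorithm}

At every stage, $h$ is the sign of the sum of the functions $\varphi$ chosen so far. The output is thus an average of local classifiers, each kept or reversed according to its evaluation.

\section{Minimax Guarantees under LDP}\label{sec:theory}

The following theorems hold in the setting of Section~\ref{sec:method}, for all $\eps\in(0,1]$ and all $N=n\eps^2\ge N_0$. The threshold $N_0$ depends only on $s,q,A$ and, where it appears, $\eta$.

\begin{theorem}[No assumption on the labels]\label{thm:all}
We have
\[
c(\log N)^{-q(s+1)}\le\risk(\cP_{\rm all})\le\risk_1(\cP_{\rm all})\le C(\log N)^{-q(s+1)}.
\]
Algorithm~\ref{alg:one} attains the upper bound when $k$ is a small constant multiple of $\log N$.
\end{theorem}

Without privacy, minimizing the empirical ramp loss at scale $\gamma$ gives expected excess risk at most $(A\gamma)^q+C/(\gamma\sqrt n)$ (Bartlett and Mendelson, 2002). Optimizing over $\gamma$ gives $O(n^{-q/(2q+2)})$. Reaching excess risk $\alpha$ therefore takes polynomially many unprotected records, but $\eps^{-2}\exp\{\Theta(\alpha^{-1/(q(s+1))})\}$ private ones.

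Both parts of Algorithm~\ref{alg:one} contribute to the exponent. The cells resolve the score to scale $(\log N)^{-s}$, and the expansion within each cell gains a further factor $\log N$.

One might expect the slow rate to come from misspecification. For one-round protocols, it does not.

\begin{theorem}[Linear Bayes classifier, one round]\label{thm:one}
For every fixed $\eta\in(0,1/2)$,
\[
c(\log N)^{-q(s+1)}\le\risk_1(\cP_\eta)\le\risk_1(\cP_{\rm lin})\le C(\log N)^{-q(s+1)}.
\]
\end{theorem}

With interaction, a linear Bayes classifier does help, although the rate remains logarithmic.

\begin{theorem}[Linear Bayes classifier, interactive]\label{thm:int}
For every fixed $\eta\in(0,1/2)$,
\[
c(\log N)^{-2q(s+1)}\le\risk(\cP_\eta)\le\risk(\cP_{\rm lin})\le C\Bigl(\frac{\log\log N}{\log N}\Bigr)^{2q(s+1)}.
\]
Algorithm~\ref{alg:local} attains the upper bound when $\sqrt d$ is a small constant multiple of $\log N/\log\log N$.
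\end{theorem}

The two bounds in Theorem~\ref{thm:int} meet for the same reason. Algorithm~\ref{alg:local} handles $d$ coefficients at cost $\exp\{O(\sqrt d\log d)\}$. Conversely, $O(k^2)$ coefficients can store all pairwise products of $O(k)$ signs. A linear rule in these products can hide its negative class from any protocol with $N\le e^{ck}$.

Smooth slopes are covered as well. If $\cF$ is defined by $\beta_0^2+\sum_jj^{2r}\beta_j^2\le1$ with $r\ge0$, the substitution $x_j\mapsto j^{-r}x_j$, $\beta_j\mapsto j^r\beta_j$ shows that all three theorems hold with $s+r$ in place of $s$.

\section{Conclusion}\label{sec:conc}

For Sobolev curves, bounded slopes and a margin exponent $q\ge1$, local privacy turns the polynomial rates of functional linear classification into logarithmic ones. This remains true when the Bayes classifier is linear and the label noise is bounded by any fixed positive level. Polynomial rates therefore need further assumptions, for example on the link function or the covariate distribution. Within these limits, privatized accuracy bits attain the optimal exponent in every case. Adaptive evaluation doubles that exponent when the Bayes classifier is linear.

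Several questions remain open. Theorem~\ref{thm:int} leaves a gap of a power of $\log\log N$. Algorithm~\ref{alg:local} may use a number of rounds polynomial in $N$, and we have not determined the rate over $\cP_{\rm lin}$ for a fixed number of rounds greater than one. Margin exponents $q<1$ and computationally efficient procedures are also left for future work.

\appendix
\section{Theoretical Analysis}

For a signed measure $\sigma$ and a function $\psi$, we write $\sigma(\psi)=\int\psi\,d\sigma$.

\subsection{The One-Round Upper Bound}

\begin{proof}[Proof of Lemma~\ref{lem:signs}]
Let $\theta_i=(\pi/4)^{2i+1}/(2i+1)!$ and define
\[
u'=\bigoplus_{i\ge0}(-1)^i\sqrt{\theta_i}\,u^{\otimes(2i+1)},\qquad v'=\bigoplus_{i\ge0}\sqrt{\theta_i}\,v^{\otimes(2i+1)}.
\]
Their squared norms are at most $\sinh(\pi/4)<1$. Extend them to unit vectors, using one new coordinate for $u'$ and a different one for all the $v'$. Then $\ip{u'}{v'}=\sin(\pi\ip uv/4)$.

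Let $Z$ be an isonormal Gaussian process. Set $b(v)=\sign Z(v')$ and $a_u(b)=\E[\sign Z(u')\mid b]$. Both have mean zero, and $\E[a_u(b)b(v)]=(2/\pi)\arcsin\ip{u'}{v'}=\ip uv/2$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:all} and~\ref{thm:one}]
It suffices to treat $\cP_{\rm all}$. Let $x\in\cX_\xi$ lie in the cell with center $x^\circ$, and put $v=(x-x^\circ)/\delta$. All derivatives of $\Psi$ are bounded by $1$, so its Taylor series converges everywhere. Since $\delta/\gamma=k$, Lemma~\ref{lem:signs} gives
\[
\Psi\Bigl(\frac{f(x)}\gamma\Bigr)=\sum_{i\ge0}\Psi^{(i)}\Bigl(\frac{f(x^\circ)}\gamma\Bigr)\frac{(k\ip\beta v)^i}{i!}
=e^{2k}\,\E\Bigl[\Psi^{(I)}\Bigl(\frac{f(x^\circ)}\gamma\Bigr)\prod_{l\le I}a_\beta(b_l)b_l(v)\Bigr],
\]
where $I\sim\mathrm{Poisson}(2k)$. By \eqref{eq:report}, $\hat c(f)$ is therefore unbiased for $\bar c(f)=\E[Y\Psi(f([X])/\gamma)]$.

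Choose $k=c\log N$ so that $Me^{2k}\le N^{1/4}$. Then $\hat c(f)$ is a mean of $n$ independent terms bounded by $3N^{1/4}/\eps$. Hoeffding's maximal inequality gives
\[
\E\max_{f\in\cF_0}|\hat c(f)-\bar c(f)|\le CN^{-1/4}\sqrt{\log(2|\cF_0|)}\le\gamma^q
\]
for large $N$.

For every $f$, we have $\E_\Theta\,c_P(\sign(f-\gamma\Theta))=\E[Y\Psi(f(X)/\gamma)]$. This differs from $\bar c(f)$ by at most $\xi/\gamma=\gamma^q$. Fix $f^*\in\cF_P$ and let $f_0\in\cF_0$ be within $\xi$ of it. By \eqref{eq:margin},
\begin{align*}
\bar c(f_0)&\ge\E[Y\Psi(f^*(X)/\gamma)]-2\gamma^q\\
&\ge c_P(\sign f^*)-2\,\Prob\bigl(|f^*(X)|\le\gamma|\Theta|\bigr)-2\gamma^q\ \ge\ c_P(\sign f^*)-C\gamma^q .
\end{align*}
Since $\hat c(\hat f)\ge\hat c(f_0)$, the output satisfies $\E c_P(\hat g)\ge c_P(\sign f^*)-C\gamma^q$. Take the supremum over $f^*$ and recall that $\gamma=k^{-(s+1)}$.
\end{proof}

\subsection{The Interactive Upper Bound}

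\begin{proof}[Proof of Proposition~\ref{prop:region}]
Replace $w$ by its projection on the span of the $z_x$. For $B\subseteq\cX$, define the error mass
\[
\nu(B)=|\sigma|\bigl(\{x\in B:\ip w{z_x}\le-\gamma\}\bigr).
\]
For a state $(B,G)$ with $\nu(B)>0$, define
\[
H=\|G^{1/2}w\|,\qquad m(x)=\frac{\ip w{z_x}}H,\qquad \Phi=\frac{H\mu(B)}{\nu(B)}.
\]
On $B$ we have $|m|\le1$, and hence $H\ge\gamma$. Every state of the chain has $H^2\le6d\,4^J\le24d/\delta^2$, so $H\le5/\gamma$. The initial state has $\Phi\le2/\alpha$.

\emph{Step 1: cuts measure polynomials of the score.}
Let $u=G^{1/2}w/H$, and attach to $\Cut_i$ the weight $W_i=\prod_{l\le i}(1-a_u(b_l))$. Then $0\le W_i\le2^i$ and $\E W_i=1$. By Lemma~\ref{lem:signs},
\begin{equation}\label{eq:cut}
\E\bigl[W_i\one\{x\in\Cut_i\}\bigr]=2^{-i}\bigl(1-m(x)/2\bigr)^i,\qquad x\in B.
\end{equation}
For a polynomial $p(m)=\sum_ip_i(1-m/2)^i$, put $\|p\|=\sum_i4^i|p_i|$. This norm is submultiplicative, and $\|m\|=10$. Let
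\[
\Delta(B,G)=\max_{0\le i\le\ell}\E|(\sigma-\mu)(\Cut_i(B,G))|.
\]
By \eqref{eq:cut}, $|(\sigma-\mu)(\one_B\,p(m))|\le\|p\|\,\Delta$ whenever $\deg p\le\ell$.

Call the state \emph{exposed} if $\Delta>\theta\nu(B)$, where $\theta=\gamma^2/(10\cdot50^\ell)$. In a state that is not exposed,
\begin{equation}\label{eq:agree}
|(\sigma-\mu)(\one_B\,p(m))|\le\zeta:=\frac{\gamma\nu(B)}{2H}
\qquad\text{if }\deg p\le\ell\text{ and }\|p\|\le50^\ell .
\end{equation}

\emph{Step 2: three consequences of \eqref{eq:agree}.}
In Steps 2--4, suppose that the state is not exposed and that $\Phi\le2/\alpha$.

(a) Take $p(m)=m$. Since $\sigma(x)m(x)\ge0$ for all $x$, we have $\sigma(\one_Bm)\ge2\zeta$. Hence $\mu(B)\ge\mu(\one_Bm)\ge\zeta$, and so
\begin{equation}\label{eq:floor}
\Phi\ge\gamma/2 .
\end{equation}

(b) Take $p(m)=T_\ell(1-2m)-1$, where $T_\ell$ is the Chebyshev polynomial. Factoring $T_\ell$ over its roots gives $\|p\|\le40^\ell+1\le50^\ell$. On $[0,1]$ we have $-2\le p\le0$. On $[-1,0]$, $p$ is nonnegative and decreasing. Thus $\sigma(x)p(m(x))\le0$ on $B$, and
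\[
-\{T_\ell(1+2\gamma/H)-1\}\,\nu(B)\ge\sigma(\one_Bp)\ge-2\mu(B)-\zeta\ge-3\mu(B).
\]
It follows that $T_\ell(1+2\gamma/H)\le1+3\Phi/H\le7/(\alpha\gamma)$.

Suppose that $H\le800\delta=800d\gamma$. The bound $T_\ell(1+y)\ge\frac12(1+\sqrt{2y})^\ell$ for $y\ge0$ then gives
\[
T_\ell(1+2\gamma/H)\ge\tfrac12\,2^{\ell/(15\sqrt d)}\ge2^{L-1}\ge8/(\alpha\gamma),
\]
a contradiction. Therefore
\begin{equation}\label{eq:range}
H>800\delta .
\end{equation}

(c) Take $p(m)=(1-m/2)^t(1+t^2m^2/8)-1$. Its degree is $t+2\le\ell$, and $\|p\|\le14t^24^t+1\le50^\ell$. For $m\le0$ we have $p\ge0$. For $0\le m\le1$ we have $p\le0$, because $(1-m/2)^t\le e^{-tm/2}$ and $e^{tm/2}\ge1+t^2m^2/8$. Hence $\sigma(\one_Bp)\le0$, and \eqref{eq:agree} gives
\begin{equation}\label{eq:tilt}
\mu\bigl(\one_B(1-m/2)^t(1+t^2m^2/8)\bigr)\le\mu(B)+\zeta\le2\mu(B).
\end{equation}

\emph{Step 3: the cut.}
Let $B'=\Cut_t(B,G)$, $W=W_t$ and $V=\mu(B')+(t^2/8)\,\mu(\one_{B'}m^2)$. By \eqref{eq:cut} and \eqref{eq:tilt},
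\[
\E[WV]\le2^{1-t}\mu(B),\qquad \E[W\nu(B')]\ge2^{-t}\nu(B).
\]
The second inequality holds because $m<0$ at the points counted by $\nu$. Call the cut \emph{good} if
\begin{equation}\label{eq:good}
V\le\frac{8\mu(B)}{\nu(B)}\,\nu(B')\qquad\text{and}\qquad\nu(B')\ge\tfrac14\,2^{-t}\nu(B).
\end{equation}
The cuts that violate either one of these inequalities contribute at most $\frac142^{-t}\nu(B)$ to $\E[W\nu(B')]$. Good cuts therefore contribute at least $\frac122^{-t}\nu(B)$. Since $W\nu(B')\le2^t\nu(B)$, the cut is good with probability at least $4^{-t}/2$.

\emph{Step 4: the change of metric.}
Fix a good cut. The eigenvalues of $\Sigma$ after the $d$ largest sum to at most $\delta^2$, because every $z_x$ is within $\delta$ of a common $d$-dimensional subspace. Hence $\operatorname{tr}(\Sigma\Sigma_+^{-1})\le2d$, so $\mu(\one_{B'}\lambda)\le\mu(B')$. Markov's inequality gives $\mu(B_j)\le4^{1-j}\mu(B')$.

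Let $r^2=\ip w{\Sigma w}$. The value $H_j$ of $H$ in the $j$th possible next state satisfies
\[
H_j^2=2d\,4^j\ip w{\Sigma_+w}\le2\cdot4^j(dr^2+\delta^2).
\]
By the arithmetic--geometric mean inequality,
\[
r\,\mu(B')=H\sqrt{\mu(B')\,\mu(\one_{B'}m^2)}\le\sqrt2\,HV/t .
\]
Combining these bounds with \eqref{eq:range} and \eqref{eq:good} yields
\[
\sum_jH_j\mu(B_j)\le12(\sqrt d\,r+\delta)\mu(B')
\le96\Bigl(\frac{\sqrt{2d}}t+\frac\delta H\Bigr)\Phi\,\nu(B')\le\frac{\Phi\,\nu(B')}4 .
\]
The indices $j$ with $H_j\mu(B_j)>\Phi\nu(B_j)/2$ thus carry at most half of $\nu(B')$. Some other index has $\nu(B_j)\ge\nu(B')/(2(J+1))$.

Put $p_0=4^{-t}/(8(J+1))$. We have shown that, with probability at least $p_0$, the transition multiplies $\Phi$ by at most $1/2$ and multiplies $\nu$ by at least $p_0$.

\emph{Step 5: conclusion.}
After $L$ such transitions we would have $\Phi\le2^{1-L}/\alpha<\gamma/2$. By \eqref{eq:floor}, such a state is exposed. Consequently, with probability at least $p_0^L$, one of the first $L+1$ states is exposed and has $\nu(B)\ge\alpha p_0^L$. Averaging over the choice of state and of $i$ gives
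\[
\E|\sigma(R)-\mu(R)|\ge\tau:=\frac{\alpha\,\theta\,p_0^{2L}}{(L+1)(\ell+1)} .
\]
Clearly $\tau\le\alpha\gamma$. Since $J\le d$, we have $\log(1/\tau)=O(\sqrt d\,L)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:int}]
Let $P\in\cP_{\rm lin}$, with Bayes score $f^*$ and coefficient vector $w=(\beta_0,\beta)$. For $x\in\cX$, define
\[
\sigma^*(x)=\E\bigl[Y\one\{[X]=x,\ |f^*(X)|>\xi\}\bigr].
\]
Rounding changes $f^*$ by at most $\xi$, so $\sigma^*(x)f^*(x)\ge0$. By \eqref{eq:margin}, for every $\varphi:\cX\to[-1,1]$,
\begin{equation}\label{eq:round}
|c_P(\varphi)-\sigma^*(\varphi)|\le(A\xi)^q\le\tau/8 .
\end{equation}
Call $h$ \emph{poor} if $|\sigma^*|(\{x:h(x)f^*(x)\le-\gamma\})\ge\alpha$. Since $\xi\le\gamma$, a classifier $h$ that is not poor satisfies
\begin{equation}\label{eq:notpoor}
L_P(h)=\E\bigl[|\E(Y\mid X)|\,\one\{h([X])\ne\sign f^*(X)\}\bigr]
\le\Prob(|f^*(X)|\le2\gamma)+\alpha\le C\gamma^q .
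\end{equation}

By Hoeffding's inequality and a union bound, with probability at least $1-\alpha$ every estimate satisfies $|\hat c_R-c_P(h\one_R)|\le\tau/8$. Call this event $\mathcal E$.

\emph{The algorithm stops at line 6.}
Note that $c_Q(h\one_R)=\mu(R)$. On $\mathcal E$, each update therefore has $c_P(\varphi)-c_Q(\varphi)\ge\tau/8$. Let $\bar P$ be the law of $([X],Y)$. By Hoeffding's lemma, the update decreases $\KL(\bar P\|Q)$ by at least
\[
\frac\tau8\{c_P(\varphi)-c_Q(\varphi)\}-\frac12\Bigl(\frac\tau8\Bigr)^2\ge\frac{\tau^2}{128}.
\]
The initial divergence is at most $\log(2|\cX|)$, so there are fewer than $U$ updates.

\emph{The output is not poor.}
Suppose that $h$ is poor in some round. Proposition~\ref{prop:region} applies to $\sigma=h\sigma^*$, because $\sigma(x)\ip w{z_x}=\sigma^*(x)f^*(x)\ge0$. Since $|\sigma(R)-\mu(R)|\le2$, each region has $|\sigma(R)-\mu(R)|\ge\tau/2$ with probability at least $\tau/4$. All $K$ regions fail to do so with probability at most $\alpha/U$. By \eqref{eq:round}, on $\mathcal E$ any such region has $|\hat c_R-\mu(R)|\ge\tau/4$ and triggers an update.

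The output is thus poor with probability at most $2\alpha$. By \eqref{eq:notpoor}, $\E L_P(\hat g)\le C\gamma^q=Cd^{-q(s+1)}$.

\emph{The number of clients.}
By \eqref{eq:entropy}, $\log|\cX|\le C\tau^{-1/s}$. Hence
\[
UKn_1\le\eps^{-2}\tau^{-C}\le\eps^{-2}\exp(C\sqrt d\log d).
\]
This is at most $n$ for $d=\lfloor(c\log N/\log\log N)^2\rfloor$ with $c$ small. For large $N$, this $d$ also satisfies $2^{-d}\le d^{-s}\le1/2$ and $\alpha\le1/2$.
\end{proof}

\subsection{Lower Bounds}

In the next lemma, $\theta$ is uniform on a finite set, and all distributions are supported on a common finite set of records.

\begin{lemma}\label{lem:info}
\begin{enumerate}
\item[(i)] Suppose that $\E_\theta\{(P_\theta-P_0)(\psi)\}^2\le v$ for all $|\psi|\le1$. Suppose also that each $P_\theta$ has a score $f_\theta\in\cF_{P_\theta}$ with $c_{P_\theta}(\sign f_\theta)\ge\sup_gc_{P_0}(g)+\Gamma$. If $N\ge1$, every interactive $\eps$-LDP protocol has
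\[
\max_\theta\E L_{P_\theta}(\hat g)\ge\Gamma/2-2\sqrt{Nv}.
\]
\item[(ii)] Suppose that $\E_\theta\{(P^+_\theta-P^-_\theta)(\psi)\}^2\le v$ for all $|\psi|\le1$. Then the transcript laws $\Pi_\theta^\pm$ of every one-round $\eps$-LDP protocol satisfy $\E_\theta\KL(\Pi^+_\theta\|\Pi^-_\theta)\le11Nv$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Include the server's randomness and output in the transcript $o$. A client's messages depend on the data only through its own record and the earlier messages. Given records $\omega_1,\dots,\omega_n$, the transcript therefore has a density $\prod_ig_i(o,\omega_i)$ with respect to a fixed measure. By privacy, outside a null set the factors are positive and $g_i(o,\omega)\le e^\eps g_i(o,\omega')$. The transcript laws thus satisfy
\[
\frac{d\Pi_\theta}{d\Pi_0}(o)=\prod_i\{1+u_{i\theta}(o)\},\qquad
u_{i\theta}(o)=\frac{(P_\theta-P_0)(g_i(o,\cdot))}{P_0(g_i(o,\cdot))}\ge e^{-1}-1 .
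\]
The factor $1+u_{i\theta}$ is the likelihood ratio when only client $i$ draws from $P_\theta$, so $\Pi_0(u_{i\theta})=0$. The function $g_i(o,\cdot)/P_0(g_i(o,\cdot))$ takes values in an interval of length at most $e^\eps-1\le2\eps$. Subtracting the midpoint shows that $\E_\theta u_{i\theta}(o)^2\le\eps^2v$. Since $-\log(1+u)\le u^2-u$ for $u\ge e^{-1}-1$, we get
\[
\E_\theta\KL(\Pi_0\|\Pi_\theta)\le Nv .
\]

Put $D_\theta(g)=c_{P_\theta}(g)-c_{P_0}(g)\in[-2,2]$. Then $L_{P_\theta}(g)\ge\{\Gamma-D_\theta(g)\}/2$. Under $\Pi_0$ the output is independent of $\theta$, so $D_\theta(\hat g)$ has mean at most $\sqrt v$. By Pinsker's inequality, replacing $\Pi_0$ by $\Pi_\theta$ adds at most $4\sqrt{Nv/2}\le3\sqrt{Nv}$ to this mean. The claim follows.

(ii) Condition on the broadcast randomness, so that the messages are independent. Let $g_i(o,\omega)$ be the density of client $i$'s message with respect to its law under one fixed record. Then $g_i\ge e^{-1}$ and $|g_i-1|\le2\eps$. The $\chi^2$ divergence between the two laws of this message, averaged over $\theta$, is at most $4e\eps^2v\le11\eps^2v$. Bound $\KL$ by $\chi^2$ and sum over the clients.
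\end{proof}

The three constructions share some conventions. Let $k$ be the smallest integer with $k\ge4\log_2N$ and $k\equiv2\pmod4$. Each distribution puts mass $1-\omega$ on the record $(e_1,+1)$ and mass $\omega$ on a \emph{hard part}. For large $N$, each score will satisfy $f(e_1)\ge1/4$. Since $A\ge4$, condition \eqref{eq:margin} then holds once the hard part contributes at most $t^q$ to $\Prob(|f(X)|\le t)$.

\textbf{A Design Based on Parities.}
The first two constructions use the same curves. Let $z$ be uniform on $\{0,1\}^k$, and let $u$ be independent and uniform on $\{-2k+1,\dots,2k\}$. We call this the base law. Put
\[
\gamma=\frac{(k+2)^{-s}}{8k},\qquad\omega=k\gamma^q,\qquad
x=4\gamma u\,e_2+4\gamma\sqrt k\sum_{j=1}^kz_je_{j+2}.
\]
Then $\sum_jj^{2s}x_j^2\le4^s(k+2)^{-2s}+1/4$, so $x\in\cK$ for large $N$. For each nonempty $T\subseteq\{1,\dots,k\}$, let
\[
\beta_T=\frac{e_1+e_2}2+\frac1{2\sqrt k}\sum_{j\in T}e_{j+2},\qquad S=\sum_{j\in T}z_j,\qquad M=u+S .
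\]
We have $\|\beta_T\|^2\le3/4$ and $\ip{\beta_T}x=2\gamma M$. The intercepts $-\gamma$ and $-3\gamma$ give scores $f_T^\pm\in\cF$, which on the hard part equal
\[
f_T^+=\gamma(2M-1),\qquad f_T^-=\gamma(2M-3).
\]
These values are odd multiples of $\gamma$, and each has base probability at most $1/(4k)$. Suppose that the curves of the hard part have density at most $2$ with respect to the base law. Their contribution to $\Prob(|f_T^\pm|\le t)$ is then zero for $t<\gamma$, and at most $\omega t/(k\gamma)\le t^q$ for $t\ge\gamma$. So \eqref{eq:margin} holds.

Finally, the functions $(-1)^{M+1}$ for different $T$ are orthonormal under the base law.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:all}]
In the hard part, draw the curve from the base law. Under $P_T$ let $Y=(-1)^{M+1}$, and under $P_0$ let $Y$ be a fair sign. Then $\sup_gc_{P_0}(g)=1-\omega$.

Given $S$, the variable $M$ is uniform on $\{S-2k+1,\dots,S+2k\}$. Summing the alternating signs on each side of $1/2$ gives
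\[
\E\bigl[(-1)^{M+1}\sign(2M-1)\mid S\bigr]=\frac{2\cdot\one\{S\text{ odd}\}}{4k}.
\]
Since $S$ is odd with probability $1/2$, we obtain $c_{P_T}(\sign f_T^+)=1-\omega+\gamma^q/4$.

For $|\psi|\le1$,
\[
(P_T-P_0)(\psi)=\omega\,\E\bigl[(-1)^{M+1}\{\psi(x,1)-\psi(x,-1)\}/2\bigr].
\]
By Bessel's inequality, Lemma~\ref{lem:info}(i) applies with $v=1/(2^k-1)\le2N^{-4}$ and $\Gamma=\gamma^q/4$. Since $\gamma\asymp(\log N)^{-(s+1)}$, the bound follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:one}]
Let $\rho=\eta/2$. Define the hard part of $P_T^\pm$ by the following density, with respect to the base law times counting measure on $y$:
\[
\frac{\rho+\one\{y(M-1)>0\}\pm\rho\,y(-1)^{M+1}}{Z},\qquad Z=1+2\rho-\frac1{4k}\in\Bigl[\frac34,\frac32\Bigr].
\]
It is nonnegative. It integrates to one because $M=1$ has base probability $1/(4k)$. The density of the curve is at most $2$ and is the same for both signs.

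Where $M\ne1$, the label differs from $\sign(M-1)$ with probability at most $2\rho=\eta$. Where $M=1$, the label is $+1$ under $P_T^+$ and $-1$ under $P_T^-$. Thus $P_T^\pm\in\cP_\eta$, with Bayes score $f_T^\pm$.

The layer $M=1$ has probability $2\rho\omega/(4kZ)\ge\eta\gamma^q/6$. Every classifier $g$ therefore satisfies
\[
L_{P_T^+}(g)+L_{P_T^-}(g)\ge\eta\gamma^q/6,
\]
and both terms are nonnegative. Consequently, for each $T$, the two expected excess risks sum to at least $(\eta\gamma^q/6)\{1-\mathrm{TV}(\Pi_T^+,\Pi_T^-)\}$.

For $|\psi|\le1$,
\[
(P_T^+-P_T^-)(\psi)=\frac{2\rho\omega}Z\,\E\bigl[(-1)^{M+1}\{\psi(x,1)-\psi(x,-1)\}\bigr].
\]
By Bessel's inequality, Lemma~\ref{lem:info}(ii) applies with $v=2/(2^k-1)\le4N^{-4}$. By Pinsker's inequality, for large $N$ some $T$ has $\mathrm{TV}(\Pi_T^+,\Pi_T^-)\le1/2$. This proves the bound.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:int}]
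\emph{The curves.}
Divide $\{1,\dots,16k\}$ into $k$ blocks of size $16$, and consider the $16^k$ sets that contain one element of each block. At most $2^k16^{k/2}=8^k$ of them meet a given one in more than $k/2$ elements. A greedy choice therefore gives a family $\mathcal T$ of at least $2^k$ sets of size $k$ whose pairwise intersections have size at most $k/2$.

For $z\in\{-1,1\}^{16k}$, let $x(z)$ have the $(16k)^2$ numbers $rz_iz_j$ as its coefficients in positions $2,\dots,(16k)^2+1$, and zeros elsewhere. Here
\[
r=\frac{\{(16k)^2+1\}^{-s}}{16k},
\]
so $x(z)\in\cK$. Put $\gamma=r/k\asymp k^{-2(s+1)}$ and $\omega=\sqrt k\,\gamma^q/6$.

For $T\in\mathcal T$, let $S=\sum_{j\in T}z_j$, an even integer. Let $f_T$ have intercept $-\gamma$, coefficient $1/2$ on $e_1$, and coefficient $1/(2k)$ in each position indexed by $T\times T$. The slope has squared norm $1/2$, so $f_T\in\cF$, and
\[
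f_T(x(z))=\gamma(S^2-2)/2 .
\]
This is negative exactly when $S=0$, and its absolute value is at least $\gamma$.

\emph{A perturbation of high degree.}
Since $k/2$ is odd,
\[
p(S)=\frac{\sin\{(k/2)\arcsin(S/k)\}}{S/2}
\]
is an even polynomial of degree $k/2-1$, with $p(0)=1$. It satisfies $|p(S)|\le2/|S|$ for $0<|S|\le k$. Also $p(\pm2)>0$, because $(k/2)\arcsin(2/k)\in[1,\pi/2]$. Hence $\phi_T(z)=(-1)^{S/2}p(S)$ satisfies
\[
\phi_T=1\ \text{ if }S=0,\qquad-1\le\phi_T\le1/2\ \text{ if }S\ne0 .
\]
The function $\phi_T$ is even in $z$, so it is a function of $x(z)$.

Up to a fixed sign, $(-1)^{S/2}$ equals $\prod_{j\in T}z_j$. The Fourier--Walsh expansion of $\phi_T$ therefore involves only subsets of $T$ with more than $k/2$ elements. Under the uniform law of $z$, the functions $\phi_T$, $T\in\mathcal T$, thus have mean zero and are pairwise orthogonal.

\emph{The distributions.}
Let $\rho=\eta/2$. With respect to the uniform law of $z$, let the hard part of $P_T$ have density
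\[
(1-\rho)(1-\phi_T)\ \text{ on }y=1,\qquad\rho\ \text{ on }y=-1 .
\]
Define $P_0$ in the same way, with $0$ in place of $\phi_T$. Under $P_T$ the label is $-1$ when $S=0$. When $S\ne0$, it is $-1$ with probability at most $2\rho/(1+\rho)\le\eta$.

Each value of $S$ has uniform probability at most $1/\sqrt k$, and the curve has density at most $2$. For $t\ge\gamma$, at most $3\sqrt{t/\gamma}$ values of $S$ give $|f_T|\le t$. The hard part thus contributes at most
\[
6\omega\sqrt{t/(\gamma k)}=\gamma^q\sqrt{t/\gamma}\le t^q
\]
to $\Prob(|f_T|\le t)$, and it contributes nothing for $t<\gamma$. Hence $P_T\in\cP_\eta$.

\emph{The bound.}
Under $P_0$ the constant classifier $1$ is optimal. Moreover $c_{P_T}(1)=c_{P_0}(1)$, because $\phi_T$ has mean zero. The event $S=0$ has uniform probability at least $1/\sqrt{2k}$, so
\[
c_{P_T}(\sign f_T)-\sup_gc_{P_0}(g)\ge\frac{2\omega\rho}{\sqrt{2k}}\ge\frac{\eta\gamma^q}9 .
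\]
Finally, $(P_T-P_0)(\psi)=-\omega(1-\rho)\,\E[\phi_T(z)\psi(x(z),1)]$. By Bessel's inequality, Lemma~\ref{lem:info}(i) applies with $v=2^{-k}\le N^{-4}$ and $\Gamma=\eta\gamma^q/9$. Since $\gamma\asymp(\log N)^{-2(s+1)}$, the proof is complete.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

B. Barak, P. Kothari and D. Steurer (2017). Quantum entanglement, sum of squares, and the log rank conjecture. \emph{STOC}.

P. Bartlett and S. Mendelson (2002). Rademacher and Gaussian complexities: risk bounds and structural results. \emph{Journal of Machine Learning Research} 3.

T. Berrett and C. Butucea (2019). Classification under local differential privacy. arXiv:1912.04629.

N. Bshouty and V. Feldman (2002). On using extended statistical queries to avoid membership queries. \emph{Journal of Machine Learning Research} 2.

T. Cai, A. Chakraborty and L. Vuursteen (2024). Optimal federated learning for functional mean estimation under heterogeneous privacy constraints. arXiv:2412.18992.

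F. Chen and A. Rakhlin (2025). Decision making in changing environments: robustness, query-based learning, and differential privacy. arXiv:2501.14928.

S. Chen, F. Koehler, A. Moitra and M. Yau (2020). Classification under misspecification: halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787.

Y. Dagan and V. Feldman (2020). Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}.

A. Delaigle and P. Hall (2012). Achieving near perfect classification for functional data. \emph{Journal of the Royal Statistical Society B} 74.

I. Diakonikolas and D. Kane (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. \emph{COLT}.

J. Duchi, M. Jordan and M. Wainwright (2018). Minimax optimal procedures for locally private estimation. \emph{Journal of the American Statistical Association} 113.

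J. Duchi and R. Rogers (2019). Lower bounds for locally private estimation via communication complexity. \emph{COLT}.

J. Dunagan and S. Vempala (2008). A simple polynomial-time rescaling algorithm for solving linear programs. \emph{Mathematical Programming} 114.

A. Edmonds, A. Nikolov and T. Pitassi (2022). Learning versus refutation in noninteractive local differential privacy. arXiv:2210.15439.

A. Edmonds, A. Nikolov and J. Ullman (2020). The power of factorization mechanisms in local and central differential privacy. \emph{STOC}.

V. Feldman (2011). Distribution-independent evolvability of linear threshold functions. \emph{COLT}.

V. Feldman (2017). A general characterization of the statistical query complexity. \emph{COLT}.

A. Gupta, M. Hardt, A. Roth and J. Ullman (2011). Privately releasing conjunctions and the statistical query barrier. \emph{STOC}.

L. Gy\"orfi, M. Kroll and H. Walk (2026). On public and private binary classification with metric space valued predictors. arXiv:2605.31184.

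M. Hardt and G. Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. \emph{FOCS}.

M. Joseph, J. Mao, S. Neel and A. Roth (2019). The role of interactivity in local differential privacy. \emph{FOCS}.

A. Kalai, A. Klivans, Y. Mansour and R. Servedio (2008). Agnostically learning halfspaces. \emph{SIAM Journal on Computing} 37.

V. Kanade and J. Thaler (2014). Distribution-independent reliable learning. \emph{COLT}.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith (2011). What can we learn privately? \emph{SIAM Journal on Computing} 40.

A. Kolmogorov and V. Tikhomirov (1959). $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk} 14.

J.-L. Krivine (1979). Constantes de Grothendieck et fonctions de type positif sur les sph\`eres. \emph{Advances in Mathematics} 31.

S. Lovett (2016). Communication is bounded by root of rank. \emph{Journal of the ACM} 63.

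Y. Ma and H. Yang (2024). Optimal locally private nonparametric classification with public data. \emph{Journal of Machine Learning Research} 25.

C. Qin and Y. Bai (2026). Classification under local differential privacy with model reversal and model averaging. arXiv:2602.05797.

T. Rothvoss (2014). A direct proof for Lovett's bound on the communication complexity of low rank matrices. arXiv:1409.6366.

S. Shalev-Shwartz, O. Shamir and K. Sridharan (2011). Learning kernel-based halfspaces with the 0--1 loss. \emph{SIAM Journal on Computing} 40.

G. Xue, Z. Lin and Y. Yu (2024). Optimal estimation in private distributed functional data analysis. arXiv:2412.06582.

\endgroup
\end{document}
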